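\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{algorithm,algorithmic,enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\widehat\mu}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\title{Damped Transport and the Sharp Cost of the Horizon\\ in Model-Free Policy-Gradient Mean-Field Control}
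\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the error of model-free policy-gradient estimation in discrete-time mean-field control depends on the horizon. Existing bounds concern a fixed horizon $T$, and their proofs give constants that grow exponentially with $T$. We introduce Damped Transport REINFORCE, which inserts an atom in the population and repeatedly mixes the perturbed population with a reference flow. It estimates the true gradient on any Polish state space, with no projection and no sensitivity matrix. We bound its mean-square error for every budget of $n$ simulator calls, every time profile of the rewards and every growth rate $\rho$ of the population dynamics, and we prove a matching lower bound for adaptive algorithms. With horizon $T$, the minimax error is of order $T^2n^{-1/2}$ if $\rho<1$, $\min\{T^4,T^6n^{-1/2}\}$ if $\rho=1$, and $\rho^{2T}\min\{1,T^2n^{-1/2}+\rho^{2T}n^{-1}\}$ if $\rho>1$. With infinite horizon and discount factor $\gamma<1/\max\{1,\rho\}$, there is a phase transition: the error is of order $n^{-1/2}$ if $\gamma\rho^{3/2}\le1$, and otherwise of order $n^{-\alpha}$, where $\gamma\rho^{1+\alpha}=1$. No logarithmic factor is lost in these rates.
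\end{abstract}

\section{Introduction}

We consider the estimation of policy gradients in discrete-time mean-field control (MFC) from simulated transitions and rewards. All agents follow one randomized policy, and the policy, the transitions and the rewards may read the population law. A change of policy at one date moves this law at every later date. We ask how many samples this long chain of effects costs.

Policy-gradient methods are available for linear--quadratic MFC \citep{clt} and in continuous time \citep{frikha,bayraktar}. In general discrete-time models, REINFORCE \citep{williams} omits the response of the population. \citet{karaca} computes this response by differentiating the simulator. \citet{mpr} estimate it without the model, by perturbing the logits of a finite-state law. Their error bound contains a power of the perturbation size whose exponent grows with the horizon, which they call a curse of time.

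The closest work is \citet{jmhp}. Their Transport REINFORCE replaces the population law $\mu_t$ by $(1-\lambda)\mu_t+\lambda Q_t$, with random $Q_t$. For a finite state space $\Xc$ and a finite horizon $T$, their Theorem~3.5 states that
\begin{equation}\label{eq:source}
\E\big[|\widehat G-\nabla_\theta J|^2\big]\le C\Big(\lambda^2+\frac{1+\lambda^{-2}}B+\eta^2+\frac1{B'\eta^2}+\frac1M\Big),
\end{equation}
where $B,B',M$ are sample sizes, $\eta$ is a second scale and $B'\eta^2\ge1$. With $n$ simulator calls in total, the optimized bound is of order $n^{-1/2}$. This is the familiar order for differentiating a $\Cc^{1,1}$ function from noisy values; see \citet{lam} for minimax results of this type. The effect of time is hidden in the constant. One step of the proof of~\eqref{eq:source} already loses a factor $|\Xc|(1+L_K)^2$ per period, where $L_K$ is the Lipschitz constant of the policy-averaged kernel in the law. The bound therefore gives no rate for an infinite horizon. Its continuous-state version, their Theorem~3.13, concerns a projected objective and uses $2d_\theta$ auxiliary particle systems for $d_\theta$ parameters.

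We keep the convex combination and the reference flow of \citet{jmhp}, but we take $Q_t$ to be the simulated successor of the previous perturbed population. The perturbation then carries its own sensitivity forward, while the mixing keeps it small. Rescaling the gap between two trajectories is a classical way to compute Lyapunov exponents \citep{benettin}, and damping has been used for sensitivities of unstable diffusions with known coefficients \citep{fang,ni}. Our sampling estimates use the one-particle-at-a-time expansions of \citet{jourdain} and \citet{cst}. Exponents that compare the discount factor with a Lipschitz constant appear in the approximation of MFC values \citep{motte}, and lower bounds for policy gradients of linear systems are due to \citet{ziemann}.

We make three contributions.
\begin{itemize}[nosep]
\item We replace the constant in~\eqref{eq:source} by an explicit function of the reward profile and of the growth rate of the population dynamics (Theorem~\ref{thm:upper}). The result covers the hypotheses of~\eqref{eq:source}. It also holds for infinite horizons and, for the true gradient, on general state spaces.
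\item We show that this function cannot be improved by any adaptive algorithm, even with two states, two actions and one parameter (Theorem~\ref{thm:lower}).
\item We deduce the minimax error jointly in the horizon and the budget (Corollary~\ref{cor:horizon}). For discounted problems, we show that the order $n^{-1/2}$ is attainable exactly when $\gamma\rho^{3/2}\le1$, and we find the exponent beyond this threshold (Corollary~\ref{cor:discount}).
\end{itemize}

\section{Background}

Let $\Xc$ and $\Ac$ be Polish spaces and let $\Theta\subset\R^{d_\theta}$ be open. For each integer $t\ge0$ we have a measurable transition kernel $P_t(\cdot\mid x,m,a)$, reward $r_t(x,m,a)$ and policy $\pi_t^\theta(\dd a\mid x,m)=p_t^\theta(a\mid x,m)\nu_A(\dd a)$, where $m\in\Pc(\Xc)$ and $p_t^\theta>0$. A \emph{step at $(t,m)$} draws
\[
X\sim m,\qquad a\sim\pi_t^\theta(\cdot\mid X,m),\qquad Y\sim P_t(\cdot\mid X,m,a),
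\]
and records $Y$, the reward $r=r_t(X,m,a)$ and the score $s=\nabla_\theta\log p_t^\theta(a\mid X,m)$. It costs one simulator call. Define
\[
\Phi_t^\theta(m)\coloneqq\E[\delta_Y],\qquad R_t^\theta(m)\coloneqq\E[r],\qquad B_t^\theta(m)\coloneqq\E[s\,\delta_Y],\qquad b_t^\theta(m)\coloneqq\E[s\,r].
\]
Starting from a fixed law $\mu_0$, the population flow and the objective are
\[
\mu_{t+1}^\theta=\Phi_t^\theta(\mu_t^\theta),\qquad J(\theta)\coloneqq\sum_{t\ge0}R_t^\theta(\mu_t^\theta).
\]
A problem with horizon $T$ and terminal reward $g$ corresponds to $r_T=g$ and $r_t=0$ for $t>T$. We usually omit $\theta$, and we write $\Phi_{u,v}\coloneqq\Phi_{v-1}\circ\dots\circ\Phi_u$, with $\Phi_{u,u}$ the identity.

Measures carry the norm $\|\xi\|\coloneqq\sup_{|f|\le1}|\int f\,\dd\xi|$, so that $\|m-m'\|=2d_{\mathrm{TV}}(m,m')$. A map $F$ on $\Pc(\Xc)$ is called \emph{regular} if it has a linear functional derivative $DF$ that is bounded and Lipschitz in this norm. We denote the bound by $[F]_1$ and the Lipschitz constant by $[F]_2$. Appendix~\ref{app:formulation} gives the precise definition.

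Fix $\rho\ge1/2$, an integer $k\ge1$, a constant $L\ge2\max\{1,\rho^2\}$ and weights $w_t\ge0$ such that
\[
\sum_{t\ge0}w_tS_t<\infty,\qquad\text{where}\quad S_t\coloneqq1+\rho+\dots+\rho^t.
\]

\begin{Assumption}\label{ass}
The following conditions hold for all $t\ge0$ and $\theta\in\Theta$.
\begin{enumerate}[nosep,label=(\arabic*)]
\item $|r_t|\le w_t$, and the score of a step at $(t,m)$ satisfies $\E[|s|^2]\le L^2$ for all $m$.
\item The maps $\Phi_t,B_t,R_t,b_t$ are regular. For $i=1,2$, $[\Phi_t]_i,[B_t]_i\le L$ and $[R_t]_i,[b_t]_i\le Lw_t$.
\item For each $m$, the maps $\theta\mapsto\Phi_t^\theta(m)$ and $\theta\mapsto R_t^\theta(m)$ are differentiable, the first in the norm $\|\cdot\|$, with gradients $B_t^\theta(m)$ and $b_t^\theta(m)$.
\item $[\Phi_{t,t+k}]_1\le\rho^k$.
\end{enumerate}
\end{Assumption}

Condition~(4) names the growth rate and does not impose stability. It always holds with $k=1$ and $\rho=1+L_K$, and a larger $k$ may allow a smaller $\rho$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $L$ and $k$.

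\begin{Proposition}[Policy-gradient decomposition]\label{prop:gradient}
Under Assumption~\ref{ass}, $J$ is differentiable and $\nabla_\theta J=\sum_{0\le\tau\le t}G_{\tau,t}$, where
\[
G_{t,t}\coloneqq b_t(\mu_t),\qquad G_{\tau,t}\coloneqq D(R_t\circ\Phi_{\tau+1,t})(\mu_{\tau+1})\,B_\tau(\mu_\tau)\quad\text{for }\tau<t,
\]
the derivative being applied to each coordinate of $B_\tau(\mu_\tau)$. Moreover, $|G_{\tau,t}|\le Cw_t\rho^{t-\tau}$.
\end{Proposition}

Thus $G_{\tau,t}$ is the effect of the policy at time $\tau$ on the reward at time $t$, population response included.

\section{Damped transport randomization}

\subsection{Estimating one term}\label{sec:probe}

Fix $\tau\le t$. A \emph{design} for this pair consists of a starting time $u_0\in\{0,\dots,\tau\}$, sample sizes $(M_u)_{u_0\le u\le t}$ and $(N_u)_{\tau<u\le t}$, radii $\eps_u=\rho^{u-\tau}\eps_\tau>0$, and amplitudes $(\lambda_u)_{\tau\le u\le t}$. The radius measures our uncertainty about $\mu_u$, and the amplitude is the size allowed for the perturbation.

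\paragraph{Reference flow.}
Let $\hmu_{u_0}$ be the empirical law of $M_{u_0}$ independent draws from $\mu_0$. For $u>u_0$, let $\hmu_u$ be the empirical law of the outputs $Y$ of $M_u$ independent steps at $(u-1,\hmu_{u-1})$. The flow may be continued after time $t$. Let $\Rc$ be the $\sigma$-algebra it generates.

\paragraph{Probe.}
Take one new step at $(\tau,\hmu_\tau)$, with output $(Y,r,s)$. If $\tau=t$, return $\Gamma_{t,t}\coloneqq s\,r$. Otherwise set $\kappa_{\tau+1}\coloneqq\lambda_{\tau+1}$ and, for $\tau+2\le u\le t$,
\[
\kappa_u\coloneqq\begin{cases}\lambda_u/(\rho^k\lambda_{u-k}),&\text{if $k$ divides $u-\tau-1$ (a \emph{damping time})},\\ 1,&\text{otherwise}.\end{cases}
\]
The perturbed populations are
\begin{equation}\label{eq:damped}
m_u\coloneqq(1-\kappa_u)\hmu_u+\kappa_uQ_u,\qquad\tau<u\le t.
\end{equation}
Here $Q_{\tau+1}\coloneqq\delta_Y$, and for $u\ge\tau+2$, $Q_u$ is the empirical law of the outputs of $N_u$ independent steps at $(u-1,m_{u-1})$. Let $\widehat R$ and $\widehat R'$ be the average rewards of $N_t$ new steps at $(t,m_t)$ and at $(t,\hmu_t)$, respectively. The probe returns
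\[
\Gamma_{\tau,t}\coloneqq\frac{\widehat R-\widehat R'}{\kappa_{\tau+1}\cdots\kappa_t}\;s.
\]
To first order, each mixing in~\eqref{eq:damped} multiplies the perturbation by $\kappa_u$, and the denominator undoes this. The parameter enters only through the single score $s$.

For $e\in(0,1]$, we call the design \emph{$e$-admissible} if, whenever the terms are defined,
\begin{gather}
\eps_u\le\lambda_u,\qquad\tfrac12\lambda_{u-1}\le\lambda_u\le\rho\lambda_{u-1},\qquad\sum_{u=\tau}^t\lambda_u\le e,\tag{D1}\label{D1}\\
\sum_{u=\tau+1}^t\frac1{M_u\eps_u^2}\le1,\qquad\sum_{u=\tau+1}^t\frac1{N_u\lambda_u^2}\le1,\tag{D2}\label{D2}\\
\sum_{u=u_0}^\tau\frac{\rho^{2(\tau-u)}}{M_u}\le\eps_\tau^2,\qquad\sum_{u=u_0}^\tau\frac{\rho^{\tau-u}S_{\tau-u}}{M_u}\le2\eps_\tau,\qquad\rho^{\tau-u_0}\mathbf 1_{\{u_0>0\}}\le2\eps_\tau.\tag{D3}\label{D3}
\end{gather}
Condition~\eqref{D1} gives $0<\kappa_u\le1$, so each $m_u$ is a finitely supported probability measure.

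\begin{Proposition}[Perturbation consistency]\label{prop:probe}
Under Assumption~\ref{ass}, an $e$-admissible design satisfies
\[
\big\|\E[\Gamma_{\tau,t}\mid\Rc]-G_{\tau,t}\big\|_{L^2}\le Cw_t\rho^{t-\tau}e,\qquad\|\Gamma_{\tau,t}\|_{L^2}\le Cw_t\rho^{t-\tau}.
\]
\end{Proposition}

\subsection{Bias and mean-square error}

For $n\ge1$, set
\begin{equation}\label{eq:rate}
\Ec_n\coloneqq\sum_{t\ge0}w_tS_t\min\{1,h_t(n)\},\qquad
h_t(n)\coloneqq\begin{cases}S_t\,n^{-1/4},&\rho<1,\\[2pt] (t+1)\,n^{-1/4}+n^{-1/2}\sum_{u=0}^tS_u,&\rho\ge1.\end{cases}
\end{equation}

\begin{Theorem}[Bias and mean-square error]\label{thm:upper}
For every integer $n\ge1$, there is an estimator $\widehat G_n$ that makes at most $n$ simulator calls and satisfies, under Assumption~\ref{ass} and for all $\theta\in\Theta$,
\[
\big|\E[\widehat G_n]-\nabla_\theta J(\theta)\big|^2\le\E\big[|\widehat G_n-\nabla_\theta J(\theta)|^2\big]\le C\,\Ec_n^2.
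\]
The constant depends only on $L$ and $k$. If $\Xc$ is finite, it is enough that $B_t$ and $b_t$ be Lipschitz, with constants $L$ and $Lw_t$, instead of regular; $C$ is then replaced by $C|\Xc|$.
\end{Theorem}

The estimator is described in Section~\ref{sec:algorithm}. The last sentence of the theorem covers every model to which~\eqref{eq:source} applies (Appendix~\ref{app:scope}).

\begin{Theorem}[Lower bound]\label{thm:lower}
Let $\Ec_n'$ be the sum in~\eqref{eq:rate} restricted to $t\ge2$. For every integer $n\ge1$, there are three models satisfying Assumption~\ref{ass}, with $|\Xc|=|\Ac|=2$ and $d_\theta=1$, that differ only in their time-homogeneous transition kernel and have the following property. Any estimator $\widehat G$ that makes at most $n$ adaptively chosen simulator calls satisfies
\[
\E\big[|\widehat G-\nabla_\theta J(0)|^2\big]\ge c\,(\Ec_n')^2
\]
in at least one of them.
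\end{Theorem}

Since $S_t$ and $h_t(n)$ increase with $t$, we have $\Ec_n\le(1+K)\Ec_n'$ whenever $w_0+w_1\le Kw_2$. The two bounds then match. The terms in $h_t$ have distinct origins. The slope of each one-step map can be measured only up to $n^{-1/4}$, and these errors accumulate. When $\rho\ge1$, the point $\mu_u$ at which the slope is needed is itself uncertain, by about $S_un^{-1/2}$.

Let $\mathfrak M_n$ be the smallest mean-square error that an estimator with $n$ calls can guarantee over all models satisfying Assumption~\ref{ass}.

\begin{Corollary}[Finite horizon]\label{cor:horizon}
Let $w_t=\mathbf 1_{\{t\le T\}}$. For all $T\ge2$ and $n\ge1$, with constants depending only on $\rho,k,L$,
\[
\mathfrak M_n\asymp\begin{cases}T^2n^{-1/2},&\rho<1,\\ \min\{T^4,\ T^6n^{-1/2}\},&\rho=1,\\ \rho^{2T}\min\{1,\ T^2n^{-1/2}+\rho^{2T}n^{-1}\},&\rho>1.\end{cases}
\]
\end{Corollary}

When $\rho<1$, the gradient of the average reward $J/T$ can thus be estimated to a given accuracy with a budget that does not depend on $T$. When $\rho=1$ or $\rho>1$, beating the zero estimator by a large constant factor takes a budget of order $T^4$ or $\rho^{2T}$, respectively.

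\begin{Corollary}[Discounted infinite horizon]\label{cor:discount}
Let $w_t=\gamma^t$, with $0<\gamma<1$ and $\gamma\rho<1$. With constants depending only on $\gamma,\rho,k,L$,
\[
\mathfrak M_n\asymp\begin{cases}n^{-1/2},&\gamma\rho^{3/2}\le1,\\ n^{-\alpha},&\gamma\rho^{3/2}>1,\end{cases}\qquad\text{where}\quad\alpha\coloneqq\frac{\log(1/(\gamma\rho))}{\log\rho}.
\]
\end{Corollary}

This threshold differs from the one for smoothness of the objective. The gradient can fail to be Lipschitz in $\theta$ as soon as $\gamma\rho^2>1$ (Remark~\ref{rem:holder}). The order $n^{-1/2}$ nevertheless survives for $\rho^{-2}<\gamma\le\rho^{-3/2}$.

\section{Policy gradient algorithm}\label{sec:algorithm}

Fix a real parameter $n\ge1$ and put $\lambda\coloneqq n^{-1/4}$. We give each pair $\tau\le t$ a level $e_{\tau,t}\ge\lambda$, and a design when $e_{\tau,t}\le1$. The other pairs are discarded.

\paragraph{Design for $\rho\ge1$.}
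All probes share one reference flow, which runs from $u_0=0$ to $t_\star\coloneqq\lfloor n^{1/4}\rfloor-1$. With $Z\coloneqq\sum_{u=0}^{t_\star}\rho^{-u}$, set
\[
M_u=\Big\lceil\frac{n\rho^{-u}}Z\Big\rceil,\quad\eps_u=\frac{Z\rho^u}{\sqrt n},\quad\lambda_u=\max\{\lambda,\eps_u\},\quad N_u=\Big\lceil\frac{t+1}{\lambda^2}\Big\rceil,\quad e_{\tau,t}=\sum_{u=0}^t\lambda_u.
\]
The amplitude is held at $\lambda$ until the radius overtakes it. After that it grows freely.

\paragraph{Design for $\rho<1$.}
Each probe has its own reference flow. Set $\eps_\tau=\lambda\rho^{-(t-\tau)/2}$, $\lambda_u=\eps_u$, $e_{\tau,t}=S_t\eps_\tau$, and
\[
M_u=\Big\lceil\frac{S_t\rho^{(\tau-u)/2}}{\eps_\tau^2}\Big\rceil\quad(u_0\le u\le\tau),\qquad M_u=N_u=\Big\lceil\frac{S_t}{\eps_u\eps_t}\Big\rceil\quad(\tau<u\le t).
\]
Here $u_0$ is the least $u\ge0$ such that $S_t\rho^{(\tau-u)/2}\ge\eps_\tau^2$.

\paragraph{Allocation.}
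Let $\omega_{\tau,t}\coloneqq w_t\rho^{t-\tau}$. For integers $\ell\ge0$, define
\[
\Cc_\ell\coloneqq\{(\tau,t):w_t>0,\ 2^{-\ell-1}<e_{\tau,t}\le2^{-\ell}\},\qquad\Omega_\ell\coloneqq\sum_{(\tau,t)\in\Cc_\ell}\omega_{\tau,t},\qquad\Lambda\coloneqq\sum_{\ell\ge0}2^{-\ell}\Omega_\ell.
\]
Finitely many classes are nonempty, and each $\Omega_\ell$ is finite.

\begin{algorithm}[ht]
\caption{Damped Transport REINFORCE}\label{alg}
\begin{algorithmic}[1]
\REQUIRE policy parameter $\theta$; budget parameter $n$; $\rho$, $k$ and $(w_t)$
\STATE \textbf{Offline stage:} if $\rho\ge1$, simulate the shared reference flow
\STATE \textbf{Online stage:}
\FOR{each nonempty class $\Cc_\ell$}
\FOR{$n_\ell\coloneqq\lceil2^\ell\Omega_\ell/\Lambda\rceil$ repetitions, each with new randomness}
\STATE Draw $(\tau,t)\in\Cc_\ell$ with probability $\omega_{\tau,t}/\Omega_\ell$
\STATE Run its probe, with a new reference flow if $\rho<1$, and record $\Omega_\ell\Gamma_{\tau,t}/\omega_{\tau,t}$
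\ENDFOR
\STATE Let $\widehat G^{(\ell)}$ be the average of the $n_\ell$ records
\ENDFOR
\RETURN $\widehat G=\sum_\ell\widehat G^{(\ell)}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} never makes more than $33n$ calls (Appendix~\ref{app:upper}). The estimator $\widehat G_n$ of Theorem~\ref{thm:upper} is its output with parameter $n/33$ if $n\ge33$, and zero otherwise.

\section{Conclusion}

We have found the minimax mean-square error of model-free MFC policy gradients as a joint function of the budget, the reward profile and the growth rate of the population dynamics. The curse of time is absent when $\rho<1$, polynomial when $\rho=1$ and unavoidable when $\rho>1$. Discounting restores the fixed-horizon rate exactly when $\gamma\rho^{3/2}\le1$.

The results have limits. The algorithm takes $\rho$ and $k$ as inputs, and we have not optimized the dependence on $L$ and $k$. Rewards must be bounded and regularity is measured in total variation, which excludes linear--quadratic models. The bounds are worst-case, and we report no numerical experiments. Adapting to an unknown growth rate is a natural next question.

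\appendix

\section{Problem formulation}\label{app:formulation}

\paragraph{Simulation access.}
We use the simulator of \citet{jmhp}. A call at $(t,x,m,a)$ returns $r_t(x,m,a)$ and a new independent draw from $P_t(\cdot\mid x,m,a)$. A draw from $\mu_0$ also counts as one call. The policy and its score are known, as are $\rho,k,L$ and $(w_t)$.

\paragraph{Regular maps.}
Let $F$ be a measurable map on $\Pc(\Xc)$ or $\Pc(\Xc)^2$ whose values are Euclidean vectors, finite signed or vector measures on $\Xc$, or pairs of measures. It is \emph{regular} if the following holds. For each $m$ there is a linear map $DF(m)$, acting on (pairs of) signed measures of mass zero by integration against bounded measurable functions or kernels, such that $F(m')=F(m)+DF(m)(m'-m)+o(\|m'-m\|)$, and
\[
[F]_1\coloneqq\sup_m\|DF(m)\|<\infty,\qquad[F]_2\coloneqq\sup_{m\ne m'}\frac{\|DF(m)-DF(m')\|}{\|m-m'\|}<\infty.
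\]
These are operator norms. They refer to $\|\cdot\|$ and to the Euclidean norm $|\cdot|$ unless other norms are specified.

Integration along a segment shows that $F$ is $[F]_1$-Lipschitz and that its Taylor remainder is at most $\frac12[F]_2\|m'-m\|^2$. Compositions of regular maps are regular. Changing one factor at a time in the chain rule gives
\begin{equation}\label{eq:chain}
[F_p\circ\dots\circ F_1]_2\le\sum_{i=1}^p[F_p\circ\dots\circ F_{i+1}]_1\,[F_i]_2\,[F_{i-1}\circ\dots\circ F_1]_1^2.
\end{equation}
Cut $\Phi_{u,u+j}$ into blocks of length $k$ and fewer than $k$ single steps. Since $\rho\ge1/2$, Assumption~\ref{ass} and~\eqref{eq:chain} yield
\begin{equation}\label{eq:flow}
[\Phi_{u,u+j}]_1\le C\rho^j,\qquad[\Phi_{u,u+j}]_2\le C\sum_{i=0}^{j-1}\rho^{j-1-i}\rho^{2i}\le C\rho^jS_j.
\end{equation}
Note also that $\|B_t(m)\|\le\E|s|\le L$. The measure $B_t(m)$ has mass zero, because it is the gradient of a family of probability measures.

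\subsection{Policy-gradient decomposition}

\begin{proof}[Proof of Proposition~\ref{prop:gradient}]
The derivative of $\theta\mapsto\Phi_t^\theta(m')-\Phi_t^\theta(m)$ has norm at most $L\|m'-m\|$. By the mean value inequality, as $(\theta',m')\to(\theta,m)$,
\[
\Phi_t^{\theta'}(m')-\Phi_t^\theta(m)=(\theta'-\theta)\cdot B_t^\theta(m)+D\Phi_t^\theta(m)(m'-m)+o(|\theta'-\theta|+\|m'-m\|).
\]
The same holds for $R_t$, with $b_t$ in place of $B_t$. By induction, $\nabla_\theta\mu_{t+1}=B_t(\mu_t)+D\Phi_t(\mu_t)\nabla_\theta\mu_t$, and the gradient of $\theta\mapsto R_t^\theta(\mu_t^\theta)$ is $\sum_{\tau\le t}G_{\tau,t}$. The bound on $G_{\tau,t}$ follows from~\eqref{eq:flow} and $|b_t|\le Lw_t$. The gradient of the $t$-th term of $J$ is therefore bounded by $Cw_tS_t$ on $\Theta$. This is summable, so we may differentiate term by term.
\end{proof}

\subsection{Scope of the assumptions}\label{app:scope}

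\paragraph{Finite state space.}
Theorem~3.5 of \citet{jmhp} assumes that $P_t$, $r_t$ and $g$ are bounded, with bounded Lipschitz derivatives in $m$. It assumes that $p_t^\theta$, its first derivatives in $(\theta,m)$ and their Lipschitz constants in $m$ are dominated by a $\nu_A$-integrable function. It also assumes a bounded second moment for the score.

By differentiation under the integral, $\Phi_t$ and $R_t$ are then regular, $B_t$ and $b_t$ are Lipschitz, and condition~(3) holds. A Markov kernel contracts total variation, so $[\Phi_t]_1\le1+L_K$. For $t\ge T$, take the policy $\nu_A$ and a constant kernel. The finite-state form of Theorem~\ref{thm:upper} thus applies with $k=1$, $\rho=1+L_K$ and $w_t$ a multiple of $\mathbf 1_{\{t\le T\}}$, and with $L$ determined by one-step bounds. For a finite horizon, Proposition~\ref{prop:gradient} is the ordinary chain rule, and the other proofs use the bounds only at the parameter where the gradient is estimated.

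\paragraph{Continuous state space.}
As an example, suppose that $P_t(\cdot\mid x,m,a)$ is Gaussian with identity covariance. Let its mean and the reward be functions of $x$, $a$ and $\int\varphi(x,y)m(\dd y)$, with $\varphi$ bounded and with two bounded derivatives in the last variable. The first two derivatives of a Gaussian density in its mean are integrable, so $P_t$ and $r_t$ are regular in $m$, uniformly in $(x,a)$. If the policy does not read $m$ and condition~(1) holds, the product rule shows that the four maps in condition~(2) are regular. The continuous-state hypotheses of \citet{jmhp} concern a Gaussian-mixture fit and are of a different kind. We do not claim that they imply ours.

\section{Proofs}

\subsection{Sampling estimates}

\begin{Lemma}[Successive sampling]\label{lem:sampling}
Let $(\Fc_u)$ be a filtration indexed by finitely many consecutive integers. Let the law $\nu_u$ and the regular map $F_u:\Pc(\Xc)\to\R^d$ be $\Fc_{u-1}$-measurable, with deterministic bounds $[F_u]_1\le A_u$ and $[F_u]_2\le A_u'$. Let $\widehat\nu_u$ be $\Fc_u$-measurable and, given $\Fc_{u-1}$, be the empirical law of $N_u$ independent draws from $\nu_u$. Then $\Sigma\coloneqq\sum_u(F_u(\widehat\nu_u)-F_u(\nu_u))$ satisfies
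\[
|\E[\Sigma]|\le2\sum_u\frac{A_u'}{N_u},\qquad\|\Sigma\|_{L^2}\le\Big(2\sum_u\frac{A_u^2}{N_u}\Big)^{1/2}+2\sum_u\frac{A_u'}{N_u}.
\]
\end{Lemma}

\begin{proof}
Condition on $\Fc_{u-1}$ and drop the index $u$. Let $X_1,\dots,X_N$ be the draws and put $\nu^i\coloneqq N^{-1}(\sum_{j\le i}\delta_{X_j}+(N-i)\nu)$. Then $F(\nu^i)-F(\nu^{i-1})$ equals $N^{-1}DF(\nu^{i-1})(\delta_{X_i}-\nu)$ up to an error of at most $2A'/N^2$. Since $DF(\nu^{i-1})$ acts by integration, this linear term has mean zero given $X_1,\dots,X_{i-1}$. Summing over $i$ gives $|\E[F(\widehat\nu)]-F(\nu)|\le2A'/N$.

Resampling one draw changes $F(\widehat\nu)$ by at most $2A/N$. The Efron--Stein inequality \citep{efron} bounds a variance by half the sum of the mean squared changes. Applying it to each coordinate and summing gives $\E[|F(\widehat\nu)-\E F(\widehat\nu)|^2]\le2A^2/N$.

Finally, split each term of $\Sigma$ into its conditional mean and a martingale difference, and use the orthogonality of the latter.
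\end{proof}

\begin{Lemma}[Accuracy of the reference flow]\label{lem:reference}
Under~\eqref{D3}, every regular $F:\Pc(\Xc)\to\R^d$ satisfies
\[
\|F(\hmu_\tau)-F(\mu_\tau)\|_{L^2}\le C\big(\eps_\tau[F]_1+\eps_\tau^2[F]_2\big).
\]
If $\Xc$ is finite, then also $\E[\|\hmu_\tau-\mu_\tau\|^2]\le C|\Xc|\eps_\tau^2$.
\end{Lemma}

\begin{proof}
Put $F_u\coloneqq F\circ\Phi_{u,\tau}$. By~\eqref{eq:chain} and~\eqref{eq:flow},
\[
[F_u]_1\le C\rho^{\tau-u}[F]_1,\qquad[F_u]_2\le C\rho^{2(\tau-u)}[F]_2+C\rho^{\tau-u}S_{\tau-u}[F]_1.
\]
With $\nu_{u_0}=\mu_0$ and $\nu_u=\Phi_{u-1}(\hmu_{u-1})$ for $u>u_0$, we have
\[
F(\hmu_\tau)-F(\mu_\tau)=\sum_{u=u_0}^\tau\big(F_u(\hmu_u)-F_u(\nu_u)\big)+F_{u_0}(\mu_0)-F_{u_0}(\mu_{u_0}).
\]
Lemma~\ref{lem:sampling} and the first two conditions in~\eqref{D3} bound the sum. The last difference vanishes if $u_0=0$, and is at most $C\eps_\tau[F]_1$ otherwise. For the second claim, take $F(m)=m\in\R^{|\Xc|}$, for which $[F]_1\le1$ and $[F]_2=0$, and use $\|\xi\|^2\le|\Xc||\xi|^2$.
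\end{proof}

\subsection{Perturbation consistency}

We prove Proposition~\ref{prop:probe}. There is nothing to prove if $w_t=0$, and by linearity in $r_t$ we may take $w_t=1$. If $\tau=t$, then $\E[\Gamma_{t,t}\mid\Rc]=b_t(\hmu_t)$ and $\|\Gamma_{t,t}\|_{L^2}\le L$. Lemma~\ref{lem:reference} concludes, since $\eps_t\le e\le1$. From now on, $\tau<t$.

We need two versions of the damped dynamics. In the first the reference flow is frozen, and in the second it moves with the perturbed population. For $\tau+2\le u\le t$, define
\begin{align*}
\Tc_u(m)&\coloneqq(1-\kappa_u)\hmu_u+\kappa_u\Phi_{u-1}(m),\\
\Psi_u(\mu,m)&\coloneqq\big(\Phi_{u-1}(\mu),\ (1-\kappa_u)\Phi_{u-1}(\mu)+\kappa_u\Phi_{u-1}(m)\big).
\end{align*}
Define $U_u$ and $W_u$, for $\tau<u\le t$, by backward induction:
\[
U_t(m)\coloneqq\frac{R_t(m)}{\lambda_t},\quad U_{u-1}\coloneqq U_u\circ\Tc_u,\qquad W_t(\mu,m)\coloneqq\frac{R_t(m)-R_t(\mu)}{\lambda_t},\quad W_{u-1}\coloneqq W_u\circ\Psi_u.
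\]
The maps $W_u$ are deterministic. They vanish on the diagonal, which $\Psi_u$ preserves. The \emph{scaled norms} at time $u$ are $\|\zeta\|/\lambda_u$ for one measure and
\[
|(\xi,\zeta)|_u\coloneqq\max\Big\{\frac{\|\xi\|}{\eps_u},\ \frac{\|\zeta\|}{\eps_u+\lambda_u}\Big\}
\]
for a pair.

\begin{Lemma}[Stability of the damped dynamics]\label{lem:stability}
In the scaled norms, every composition of consecutive maps $\Tc_u$, or of consecutive maps $\Psi_u$, has $[\,\cdot\,]_1\le C$. In the same norms, $[U_u]_1,[W_u]_1\le C$ and $[U_u]_2,[W_u]_2\le Ce$.
\end{Lemma}

\begin{proof}
By~\eqref{D1} and $\rho\ge1/2$, radii and amplitudes decrease by at most a factor two in one step. Hence $[\Tc_u]_1,[\Psi_u]_1\le2L$. Using also $\eps_{u-1}\le\lambda_{u-1}$, we get $[\Tc_u]_2,[\Psi_u]_2\le8L\lambda_{u-1}$.

Let $u$ be a damping time and write $\Phi=\Phi_{u-k,u}$. Since $\kappa_v=1$ for $u-k<v<u$, the compositions from time $u-k$ to time $u$ are
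\[
m\mapsto(1-\kappa_u)\hmu_u+\kappa_u\Phi(m)\qquad\text{and}\qquad(\mu,m)\mapsto\big(\Phi(\mu),(1-\kappa_u)\Phi(\mu)+\kappa_u\Phi(m)\big).
\]
The derivative of the first has scaled norm at most $\kappa_u\rho^k\lambda_{u-k}/\lambda_u=1$. Apply the derivative of the second to a pair with $|(\xi,\zeta)|_{u-k}\le1$. The two components of the result have norms at most $\rho^k\eps_{u-k}=\eps_u$ and
\[
(1-\kappa_u)\eps_u+\kappa_u\rho^k(\eps_{u-k}+\lambda_{u-k})=\eps_u+\lambda_u.
\]
Both blocks are therefore nonexpansive. Any composition consists of such blocks and at most $2k$ single steps, so it has $[\,\cdot\,]_1\le(2L)^{2k}$.

Finally, $[U_t]_1,[W_t]_1\le3L$ and $[U_t]_2,[W_t]_2\le5L\lambda_t$. The remaining claims follow from~\eqref{eq:chain} and $\sum_u\lambda_u\le e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:probe} for $\tau<t$]
Let $t'$ be the last damping time, or $\tau+1$ if there is none. The product $\kappa_{\tau+1}\cdots\kappa_t$ telescopes to $\lambda_{t'}\rho^{-(t'-\tau-1)}$. Hence, by~\eqref{D1},
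\[
q\coloneqq\frac{\lambda_t}{\kappa_{\tau+1}\cdots\kappa_t}\le\rho^{t-\tau-1}\le2\rho^{t-\tau}.
\]
Write $\Gamma_{\tau,t}=q\,sV$, with $V\coloneqq(\widehat R-\widehat R')/\lambda_t$. It suffices to show that
\begin{equation}\label{eq:goal}
\|sV\|_{L^2}\le C,\qquad\big\|\E[sV\mid\Rc]-G_{\tau,t}/q\big\|_{L^2}\le Ce.
\end{equation}
For $y\in\Xc$, let $Q_{\tau+1}^y\coloneqq\delta_y$ and, recursively,
\[
m_u^y\coloneqq(1-\kappa_u)\hmu_u+\kappa_uQ_u^y,\qquad Q_{u+1}^y\coloneqq\Phi_u(m_u^y),\qquad V(y)\coloneqq W_t(\hmu_t,m_t^y).
\]
This is the probe started at $y$ and run without its own sampling noise, and it is $\Rc$-measurable. Fix $y_0\in\Xc$. We have $m_u^y=\Tc_u(m_{u-1}^y)$ and $\|m_{\tau+1}^y-m_{\tau+1}^{y_0}\|\le2\lambda_{\tau+1}$, so Lemma~\ref{lem:stability} gives
\begin{equation}\label{eq:gap}
\|m_u^y-m_u^{y_0}\|\le C\lambda_u,\qquad|V(y)-V(y_0)|\le C.
\end{equation}

\emph{Noise of the probe.}
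Condition on $(\Rc,s,Y)$. Since $m_{\tau+1}=m_{\tau+1}^Y$,
\[
U_t(m_t)-U_t(m_t^Y)=\sum_{u=\tau+2}^t\big(F_u(Q_u)-F_u(\Phi_{u-1}(m_{u-1}))\big),\qquad F_u(\nu)\coloneqq U_u\big((1-\kappa_u)\hmu_u+\kappa_u\nu\big).
\]
In the unscaled norm, $[F_u]_1\le C/\lambda_u$ and $[F_u]_2\le Ce/\lambda_u^2$. By Lemma~\ref{lem:sampling} and~\eqref{D2}, the mean of this sum is at most $Ce$ in absolute value, and its second moment is at most $C$. Given all earlier draws, $\widehat R$ and $\widehat R'$ have means $R_t(m_t)$ and $R_t(\hmu_t)$, and variances at most $1/N_t\le\lambda_t^2$. Therefore
\begin{equation}\label{eq:own}
V=V(Y)+\chi,\qquad\big|\E[\chi\mid\Rc,s,Y]\big|\le Ce,\qquad\E[\chi^2\mid\Rc,s,Y]\le C.
\end{equation}

\emph{Noise of the reference flow after time $\tau$.}
Let $\Fc_u\coloneqq\sigma(\hmu_v:v\le u)$. For $\tau<u\le t$, define the $\Fc_{u-1}$-measurable maps
\[
I_u^y(\mu)\coloneqq\big(\mu,(1-\kappa_u)\mu+\kappa_uQ_u^y\big),\qquad F_u^y\coloneqq W_u\circ I_u^y.
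\]
We have $I_u^y(\hmu_u)=(\hmu_u,m_u^y)$ and, for $u\ge\tau+2$, $I_u^y(\Phi_{u-1}(\hmu_{u-1}))=\Psi_u(\hmu_{u-1},m_{u-1}^y)$. The following sum thus telescopes:
\begin{equation}\label{eq:telescope}
V(y)-F_{\tau+1}^y(\Phi_\tau(\hmu_\tau))=\sum_{u=\tau+1}^t\big(F_u^y(\hmu_u)-F_u^y(\Phi_{u-1}(\hmu_{u-1}))\big).
\end{equation}
The linear part of $I_u^y$ does not depend on $y$, and its norm from $\|\cdot\|$ to $|\cdot|_u$ is at most $1/\eps_u$. The difference $I_u^y-I_u^{y_0}$ is the constant $(0,m_u^y-m_u^{y_0})$, whose scaled norm is at most $C$ by~\eqref{eq:gap}. Lemma~\ref{lem:stability} gives
\begin{equation}\label{eq:Fy}
[F_u^y]_1\le\frac C{\eps_u},\qquad[F_u^y]_2\le\frac{Ce}{\eps_u^2},\qquad[F_u^y-F_u^{y_0}]_1\le\frac{Ce}{\eps_u}.
\end{equation}
The last bound holds because $DW_u$ is $Ce$-Lipschitz in the scaled norm. Moreover $|F_{\tau+1}^y|\le C$, because $I_{\tau+1}^y(\mu)$ is within scaled distance $2$ of $(\mu,\mu)$, where $W_{\tau+1}$ vanishes.

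Set $f_y\coloneqq(F_{\tau+1}^y-F_{\tau+1}^{y_0})\circ\Phi_\tau$, a deterministic map, and $\Delta(y)\coloneqq V(y)-V(y_0)-f_y(\hmu_\tau)$. Given $\Fc_\tau$, apply Lemma~\ref{lem:sampling} to~\eqref{eq:telescope} at $y_0$, and then to the difference of~\eqref{eq:telescope} at $y$ and at $y_0$. By~\eqref{eq:Fy} and~\eqref{D2},
\begin{equation}\label{eq:after}
\|V(y_0)\|_{L^2}\le C,\qquad\E[\Delta(y)^2\mid\Fc_\tau]\le Ce^2\quad\text{for all }y.
\end{equation}

Given $\Rc$, the pair $(s,Y)$ comes from a step at $(\tau,\hmu_\tau)$. Hence $\E[s\mid\Rc]=0$ and $\E[|s|^2\mid\Rc]\le L^2$. By~\eqref{eq:gap}, \eqref{eq:own} and~\eqref{eq:after},
\[
\E[|sV|^2]\le C\,\E\big[|s|^2(1+V(y_0)^2)\big]\le C,
\]
which is the first part of~\eqref{eq:goal}. For the second part, write
\[
\E[sV\mid\Rc]=H(\hmu_\tau)+\E[s\Delta(Y)\mid\Rc]+\E[s\chi\mid\Rc],\qquad H(\mu)\coloneqq\int_\Xc f_y(\mu)\,B_\tau(\mu)(\dd y).
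\]
The last term has norm at most $Ce$ by~\eqref{eq:own}. The law $\Phi_\tau(\hmu_\tau)$ is $\Fc_\tau$-measurable, so the Cauchy--Schwarz inequality and~\eqref{eq:after} give
\[
\big\|\E[s\Delta(Y)\mid\Rc]\big\|_{L^2}^2\le L^2\,\E\int_\Xc\Delta(y)^2\,\Phi_\tau(\hmu_\tau)(\dd y)\le Ce^2.
\]
It remains to compare $H(\hmu_\tau)$ with $G_{\tau,t}/q$.

\emph{Noise of the reference flow up to time $\tau$.}
By~\eqref{eq:Fy}, \eqref{eq:chain} and $\eps_\tau\le1$, uniformly in $y$,
\[
|f_y|\le C,\qquad[f_y]_1\le Ce/\eps_\tau,\qquad[f_y]_2\le Ce/\eps_\tau^2.
\]
The product rule gives
\[
DH(\mu)\xi=\int\big(Df_y(\mu)\xi\big)B_\tau(\mu)(\dd y)+\int f_y(\mu)\,\big(DB_\tau(\mu)\xi\big)(\dd y).
\]
The function $(x,y)\mapsto Df_y(\mu)(\delta_x-\mu)$ is bounded, and it is measurable as a limit of difference quotients. By Fubini's theorem, $DH(\mu)$ acts by integration. Since $\eps_\tau\le e\le1$, the map $H$ is regular with
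\[
[H]_1\le C\Big(1+\frac e{\eps_\tau}\Big)\le\frac{Ce}{\eps_\tau},\qquad[H]_2\le C\Big(1+\frac e{\eps_\tau}+\frac e{\eps_\tau^2}\Big)\le\frac{Ce}{\eps_\tau^2}.
\]
Lemma~\ref{lem:reference} yields $\|H(\hmu_\tau)-H(\mu_\tau)\|_{L^2}\le Ce$.

\emph{Linearization.}
The map $\Psi_u$ sends $(\mu_{u-1},\mu_{u-1})$ to $(\mu_u,\mu_u)$, and its derivative there sends $(0,\zeta)$ to $(0,\kappa_uD\Phi_{u-1}(\mu_{u-1})\zeta)$. Expand $W_{\tau+1}$ at $(\mu_{\tau+1},\mu_{\tau+1})$ with the increment $(0,\kappa_{\tau+1}(\delta_y-\mu_{\tau+1}))$, whose scaled norm is at most $2$. By Lemma~\ref{lem:stability}, uniformly in $y$,
\[
\Big|F_{\tau+1}^y(\mu_{\tau+1})-\frac1qD(R_t\circ\Phi_{\tau+1,t})(\mu_{\tau+1})(\delta_y-\mu_{\tau+1})\Big|\le Ce.
\]
Integrate in $y$ against $B_\tau(\mu_\tau)$. This measure has norm at most $L$, and it has mass zero, so the terms that do not depend on $y$ disappear. We obtain $|H(\mu_\tau)-G_{\tau,t}/q|\le Ce$, which completes the proof of~\eqref{eq:goal}.
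\end{proof}

\begin{Remark}[Lipschitz score terms]\label{rem:finite}\normalfont
Suppose that $\Xc$ is finite and that $B_t,b_t$ are only Lipschitz. Their regularity was used twice. The first use was for $b_t(\hmu_t)-b_t(\mu_t)$, whose $L^2$ norm is now at most $C|\Xc|^{1/2}e$ by the second part of Lemma~\ref{lem:reference}. The second use was for $H$. Replace it by $\widetilde H(\mu)\coloneqq\int f_y(\mu)B_\tau(\mu_\tau)(\dd y)$. This map is regular with the same bounds, it agrees with $H$ at $\mu_\tau$, and $|H(\hmu_\tau)-\widetilde H(\hmu_\tau)|\le C\|\hmu_\tau-\mu_\tau\|$. Proposition~\ref{prop:probe} therefore holds with $C|\Xc|^{1/2}$ in place of $C$.
\end{Remark}

\subsection{Bias and mean-square error}\label{app:upper}

\begin{Lemma}[Admissibility and simulation cost]\label{lem:design}
For the designs of Section~\ref{sec:algorithm}, the shared reference flow costs at most $2n$ calls. If $e=e_{\tau,t}\le1$, the design is $e$-admissible, and its probe costs at most $13ne^2$ calls, including its own reference flow when $\rho<1$. Moreover, for every $t$,
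\begin{equation}\label{eq:levels}
\sum_{\tau=0}^t\rho^{t-\tau}\min\{1,e_{\tau,t}\}\le2S_t\min\{1,h_t(n)\}.
\end{equation}
\end{Lemma}

\begin{proof}
\emph{Case $\rho\ge1$.}
The shared flow costs $\sum_uM_u\le n+t_\star+1\le2n$. If $e\le1$, then $(t+1)\lambda\le1$, so $t\le t_\star$. Condition~\eqref{D1} and the second part of~\eqref{D2} are immediate. Since $M_u\eps_u^2\ge Z\rho^u$, we have $\sum_{u\le t_\star}(M_u\eps_u^2)^{-1}\le1$. This gives the first parts of~\eqref{D2} and~\eqref{D3}. It also gives the second part of~\eqref{D3}, because
\[
\frac{\rho^{\tau-u}S_{\tau-u}}{M_u}=\frac{\eps_\tau}{M_u\eps_u^2}\sum_{v=u}^\tau\eps_v\le\frac{\eps_\tau}{M_u\eps_u^2}.
\]
The probe costs at most $1+(t+1)\lceil(t+1)/\lambda^2\rceil\le3n(t+1)^2\lambda^2\le3ne^2$.

For~\eqref{eq:levels}, we check that $\lambda_u\le2\lambda+2S_u/\sqrt n$ for all $u$. If $\rho^u\le2$, then $\eps_u\le2\lambda$, since $Z\le n^{1/4}$. If $\rho^u>2$, then
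\[
S_u\ge\frac{\rho^{u+1}}{2(\rho-1)}\ge\frac{Z\rho^u}2,
\]
so $\eps_u\le2S_u/\sqrt n$. Summing over $u\le t$ gives $e_{\tau,t}\le2h_t(n)$.

\emph{Case $\rho<1$.}
Grouping consecutive terms in pairs gives $\sum_{j=0}^t\rho^{j/2}\le2S_t$. The left side of~\eqref{eq:levels} is thus at most $\min\{S_t,2\lambda S_t^2\}$, as required.

Let $e=S_t\eps_\tau\le1$. Condition~\eqref{D1} is immediate. Both sums in~\eqref{D2} are at most $\sum_u\rho^{t-u}/S_t\le1$. The two sums in~\eqref{D3} are at most
\[
\frac{\eps_\tau^2}{S_t}\sum_{j=0}^\tau\rho^{3j/2}\le\eps_\tau^2\qquad\text{and}\qquad\eps_\tau^2\sum_{j=0}^\tau\rho^{j/2}\le2S_t\eps_\tau^2\le2\eps_\tau.
\]
If $u_0>0$, its minimality gives $\rho^{\tau-u_0+1}\le\rho^{(\tau-u_0+1)/2}<\eps_\tau^2/S_t\le\eps_\tau$, so $\rho^{\tau-u_0}\le2\eps_\tau$.

Each sample size is the ceiling of a number that is at least one, so rounding at most doubles it. Hence $\sum_{u\le\tau}M_u\le4S_t^2/\eps_\tau^2\le4S_t^2/\eps_t^2$ and $\sum_{u>\tau}M_u\le2S_t^2/\eps_t^2$. The probe itself costs at most $1+3\sum_{u>\tau}M_u$. The total is at most $13S_t^2/\eps_t^2$, which equals $13ne^2$ because $\eps_\tau\eps_t=n^{-1/2}$.
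\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run Algorithm~\ref{alg} with parameter $n$. By~\eqref{eq:levels},
\[
\sum_{\tau\le t}\omega_{\tau,t}\min\{1,e_{\tau,t}\}\le2\Ec_n,\qquad\text{and hence}\qquad\Lambda\le4\Ec_n.
\]
All sums over $\ell$ below run over the nonempty classes.

\emph{Cost.}
By Lemma~\ref{lem:design}, the number of calls is at most
\[
2n+13n\sum_\ell4^{-\ell}\Big(1+\frac{2^\ell\Omega_\ell}\Lambda\Big)\le2n+13n\Big(\frac43+1\Big)\le33n.
\]

\emph{Conditional mean.}
Let $\Fc^{\mathrm{off}}$ be generated by the shared reference flow if $\rho\ge1$, and be trivial otherwise. Then $\overline G\coloneqq\E[\widehat G\mid\Fc^{\mathrm{off}}]$ is the sum of $\E[\Gamma_{\tau,t}\mid\Fc^{\mathrm{off}}]$ over the retained pairs. Apply Proposition~\ref{prop:probe} to these pairs, with Jensen's inequality if $\rho<1$, and Proposition~\ref{prop:gradient} to the discarded ones. Minkowski's inequality gives
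\[
\|\overline G-\nabla_\theta J\|_{L^2}\le C\sum_{\tau\le t}\omega_{\tau,t}\min\{1,e_{\tau,t}\}\le C\Ec_n.
\]

\emph{Fluctuation.}
Given $\Fc^{\mathrm{off}}$, the records are independent. By Proposition~\ref{prop:probe}, a record of class $\ell$ has second moment at most $C\Omega_\ell^2$. Therefore
\[
\E\big[|\widehat G-\overline G|^2\big]\le C\sum_\ell\frac{\Omega_\ell^2}{n_\ell}\le C\Lambda\sum_\ell2^{-\ell}\Omega_\ell=C\Lambda^2\le C\Ec_n^2.
\]

\emph{Conclusion.}
The mean-square error is at most $C\Ec_n^2$. For a budget $n\ge33$, use the parameter $n/33$ and note that $\Ec_{n/33}\le\sqrt{33}\,\Ec_n$. For $n<33$, we have $h_t(n)\ge33^{-1/4}$, so the zero estimator has error $|\nabla_\theta J|\le C\sum_tw_tS_t\le C\Ec_n$. The bias bound is Jensen's inequality. The finite-state variant follows from Remark~\ref{rem:finite}.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
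\emph{The models.}
Take $\Xc=\Ac=\{-1,1\}$, $\Theta=(-\frac12,\frac12)$, $\pi_t^\theta(a\mid x,m)=(1+\theta a)/2$ and $r_t(x,m,a)=w_tx$, and let $\mu_0$ be uniform. Write $z(m)\in[-1,1]$ for the mean of $m$, so that $\|m-m'\|=|z(m)-z(m')|$. Put $\lambda\coloneqq n^{-1/4}$, $\eta\coloneqq\lambda^2/4$, and
\[
\phi_0(z)\coloneqq\int_0^z\rho(1-2\rho|v|)_+\,\dd v,\qquad\phi_1(z)\coloneqq\int_0^z\min\{\phi_0'(v),\rho(1-\lambda)\}\,\dd v,\qquad\phi_2\coloneqq\phi_0+\eta.
\]
Direct integration gives $|\phi_0|\le\frac14$ and $|\phi_i-\phi_0|\le\eta\le\frac14$. In model $i\in\{0,1,2\}$, let $P_t(\cdot\mid x,m,a)$ be the law with mean $\phi_i(z(m))+a/4\in[-\frac34,\frac34]$.

In the coordinate $z$, the map $\Phi_t^\theta$ is $z\mapsto\phi_i(z)+\theta/4$. Hence $[\Phi_t]_1\le\rho$ and $[\Phi_t]_2\le2\rho^2\le L$. Moreover $B_t$ is constant, $R_t=w_tz$, $b_t=0$ and $\E[s^2]=1/(1-\theta^2)\le L^2$. Assumption~\ref{ass} therefore holds, for every $k$. The gradient at $\theta=0$ is
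\begin{equation}\label{eq:lbgrad}
J_i'=\frac14\sum_{t\ge1}w_t\sum_{j=0}^{t-1}\ \prod_{u=t-j}^{t-1}\phi_i'(z_u),\qquad z_0=0,\quad z_{u+1}=\phi_i(z_u).
\end{equation}
In models $0$ and $1$, $z_u=0$ for all $u$. Since $0\le\phi_i'\le\rho=\phi_0'(0)$, each term of~\eqref{eq:lbgrad} is largest in model $0$.

\emph{Indistinguishability.}
We use the two-point method \citep[Chapter~2]{tsybakov}. For laws on $\{-1,1\}$ with means $v,v'\in[-\frac34,\frac34]$, the Kullback--Leibler divergence is at most the $\chi^2$ divergence $(v-v')^2/(1-v'^2)$. One call thus contributes at most $\frac{16}7\eta^2=\frac1{7n}$ to the divergence between models $0$ and $i$, wherever it is made. By the chain rule, the laws $\mathbb P_0,\mathbb P_i$ of the transcript, internal randomness included, have divergence at most $1/7$. Pinsker's inequality gives $d_{\mathrm{TV}}(\mathbb P_0,\mathbb P_i)\le1/2$. Hence, for $i=1,2$,
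\[
\E_0\big[|\widehat G-J_0'|^2\big]+\E_i\big[|\widehat G-J_i'|^2\big]\ge\frac{(J_0'-J_i')^2}2\int\min\{\dd\mathbb P_0,\dd\mathbb P_i\}\ge\frac{(J_0'-J_i')^2}4.
\]
It remains to show that $\max_i(J_0'-J_i')\ge c\,\Ec_n'$. We use $1-\exp(-x)\ge\frac12\min\{1,x\}$ for $x\ge0$, and $S_t\le(1+\rho)S_{t-1}$.

\emph{Changing the slope.}
By~\eqref{eq:lbgrad},
\[
J_0'-J_1'=\frac14\sum_{t\ge2}w_t\sum_{j=1}^{t-1}\rho^j\big(1-(1-\lambda)^j\big)\ge\frac18\sum_{t\ge2}w_t\sum_{j=1}^{t-1}\rho^j\min\{1,j\lambda\}.
\]
Suppose that $\rho<1$ and $t\ge2$, and put $S\coloneqq\sum_{j=1}^{t-1}\rho^j$. Then $S\ge1/2$ and $S_t\le S+2\le5S$. The indices $1\le j<S/2$ contribute less than $S/2$ to $S$. The inner sum is therefore at least $\frac S2\min\{1,\frac S2\lambda\}\ge\frac1{100}S_t\min\{1,S_t\lambda\}$. This proves the theorem for $\rho<1$.

Suppose now that $\rho\ge1$ and $t\ge2$. The indices $(t-1)/2\le j\le t-1$ carry at least half of $S_{t-1}$, and they satisfy $j\ge(t+1)/6$. Hence
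\begin{equation}\label{eq:lb1}
J_0'-J_1'\ge c\sum_{t\ge2}w_tS_t\min\{1,(t+1)n^{-1/4}\}.
\end{equation}

\emph{Shifting the flow.}
Still with $\rho\ge1$, let $(z_u)$ be the flow of model $2$. It is nondecreasing, since $\phi_2$ is nondecreasing and $z_1=\eta>0$. For $t\ge2$, put $\sigma_t\coloneqq\sum_{u=1}^{t-1}z_u$. We claim that
\begin{equation}\label{eq:sigma}
\sigma_t\ge c\min\Big\{1,\ n^{-1/2}\sum_{u=0}^tS_u\Big\}.
\end{equation}
This is clear if $\rho\sigma_t\ge1/2$. Otherwise, iterate the inequality $z_{u+1}\ge\rho(1-\rho z_u)z_u+\eta$. For $1\le u\le t-1$, we get
\[
z_u\ge\eta\sum_{j=0}^{u-1}\rho^j\prod_{v=u-j}^{u-1}(1-\rho z_v)\ge\eta S_{u-1}(1-\rho\sigma_t)\ge\frac\eta2S_{u-1}.
\]
Summing over $u$ and using $\sum_{u\le t}S_u\le C\sum_{u\le t-2}S_u$ proves~\eqref{eq:sigma}.

If $(t-1)/2\le j\le t-1$, monotonicity gives $\sum_{u=t-j}^{t-1}z_u\ge\sigma_t/2$. Since $\phi_2'(z)\le\rho\exp(-2\rho z)$ for $z\ge0$,
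\[
\rho^j-\prod_{u=t-j}^{t-1}\phi_2'(z_u)\ge\rho^j\big(1-\exp(-\rho\sigma_t)\big)\ge\frac{\rho^j}2\min\{1,\sigma_t\}.
\]
These indices carry at least half of $S_{t-1}$, so
\begin{equation}\label{eq:lb2}
J_0'-J_2'\ge c\sum_{t\ge2}w_tS_t\min\Big\{1,\ n^{-1/2}\sum_{u=0}^tS_u\Big\}.
\end{equation}
Add~\eqref{eq:lb1} and~\eqref{eq:lb2}, and use $\min\{1,x+y\}\le\min\{1,x\}+\min\{1,y\}$.
\end{proof}

\subsection{Finite and discounted horizons}

In both corollaries, $w_0+w_1\le Kw_2$, with $K=2$ and $K=2/\gamma^2$ respectively. Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\mathfrak M_n\asymp\Ec_n^2$, and it remains to evaluate $\Ec_n$. Constants may now depend on $\rho$ and $\gamma$.

\begin{proof}[Proof of Corollary~\ref{cor:horizon}]
If $\rho<1$, then $S_t\asymp1$ and $\Ec_n\asymp Tn^{-1/4}$. If $\rho=1$, put $x=(t+1)n^{-1/4}$. Then $x\le h_t(n)\le x+x^2$, so $\min\{1,h_t(n)\}\asymp\min\{1,x\}$ and $\Ec_n\asymp T^2\min\{1,Tn^{-1/4}\}$. If $\rho>1$, then $S_t\asymp\sum_{u\le t}S_u\asymp\rho^t$. As $h_t(n)$ increases with $t$, the sum $\Ec_n$ is comparable to its last term, which is of order $\rho^T\min\{1,Tn^{-1/4}+\rho^Tn^{-1/2}\}$.
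\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discount}]
The term $t=0$ gives $\Ec_n\ge n^{-1/4}$. If $\rho\le1$, then $S_th_t(n)\le2(t+1)^3n^{-1/4}$, so $\Ec_n\asymp n^{-1/4}$. If $\rho>1$, then $\gamma\rho=\rho^{-\alpha}$ with $\alpha>0$, and
\[
\Ec_n\asymp n^{-1/4}+\sum_{t\ge0}\rho^{-\alpha t}\min\{1,\rho^tn^{-1/2}\}.
\]
For $\alpha<1$, the terms of this series increase geometrically until $\rho^t$ reaches $\sqrt n$, and decrease geometrically afterwards. The series is then of order $n^{-\alpha/2}$. For $\alpha\ge1$, it is at most its value at $\alpha=1/2$. Thus $\Ec_n^2\asymp n^{-\min\{1/2,\alpha\}}$. Finally, $\alpha\ge1/2$ if and only if $\gamma\rho^{3/2}\le1$.
\end{proof}

\begin{Remark}[Smoothness of the objective]\label{rem:holder}\normalfont
For $n>4$, model $2$ at $\theta=0$ has the same flow and the same gradient as model $0$ at $\theta=n^{-1/2}$. Take $w_t=\gamma^t$ with $\gamma\rho<1<\gamma\rho^2$, so that $0<\alpha<1$. In model $0$, \eqref{eq:lb2} then gives $\nabla_\theta J(0)-\nabla_\theta J(\theta)\ge c\,\theta^\alpha$ along $\theta=n^{-1/2}$. Hence $\nabla_\theta J$ is not Lipschitz.
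\end{Remark}

\end{document}
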